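# Gambling Against a Finite State Machine: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feder showed that, on every binary sequence and at even odds, gambling by the Lempel–Ziv parsing attains the growth rate of the best machine with a fixed number of states, up to $O(\log\log n/\log n)$ after $n$ bets. A short, self-contained proof of this theorem is given, with the same uniform rate. The phrases are divided into those on which the machine loses much and those on which it loses little, and each kind is counted by the pigeonhole principle. The proof needs no convexity inequality, no bound on the entropy of the phrase lengths, and no preliminary estimate of the number of phrases. The same count handles the scheme that restarts after each block.

**Index Terms**—Gambling, finite state machine, Lempel–Ziv algorithm, Ziv's inequality, individual sequences.

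## I. INTRODUCTION

A gambler who divides his capital between the two possible values of the next bit is assigning them probabilities, and his gain measures how well he does so [1]. If wagers are paid at even odds, and the fractions placed on the actual outcomes $x_1^n=x_1\cdots x_n$ have product $P$, then the initial capital $S_0$ becomes

$$S_n=S_0\,2^nP. \tag{1}$$

We call $-\log P$ the gambler's *loss*. Logarithms are to base 2.

Feder [2] studied gamblers driven by a finite state (FS) machine. The least loss of a $K$-state machine on $x_1^n$ is $nH^{\mathrm{FS},K}(x_1^n)$, where $H^{\mathrm{FS},K}$ is an empirical entropy. He compared these machines with a single scheme built on the Lempel–Ziv (LZ) parsing [3], as interpreted by Langdon [4] and Rissanen [5]. His main result [2, Theorem 4] is that the number $c$ of LZ phrases and the capital of the LZ scheme satisfy

$$H^{\mathrm{FS},K}(x_1^n)\ge\frac{c\log c}{n}-\delta,\qquad S_n^{\mathrm{LZ}}\ge S_0\,2^{n[1-H^{\mathrm{FS},K}(x_1^n)-\delta]}, \tag{2}$$

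where, for fixed $K$, $\delta=O(\log\log n/\log n)$ uniformly in $x_1^n$.

The first inequality is known as Ziv's inequality, and [2] refers to [6], [7] for its proof. The standard argument, presented for Markov models in [8, Sec. 13.5], has three parts. One first shows that $c=O(n/\log n)$. One then groups the phrases by length and initial state and applies Jensen's inequality. Finally, the entropy of the phrase lengths is bounded by that of a geometric distribution, and the first estimate is inserted in the resulting error term. Kieffer and Yang [9] and Gańczorz [10] streamline the middle part by weighting each phrase according to its length. They still need convexity, an estimate of the cost of the lengths, and a bound on the number of phrases. Other routes pass through Markov models of growing order [11], [12], or through information lossless encoders [3], [13]. These require a further comparison to reach FS gamblers.

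In this correspondence we show that an argument of the first kind suffices by itself. The estimate $c=O(n/\log n)$, due to Lempel and Ziv [14], comes from separating long phrases from short ones. We separate the phrases by their *loss* instead. For a $K$-state machine with loss $\Lambda$, this gives

$$c\le\frac{\Lambda}{t}+2\sqrt{Kn2^t}\qquad\text{for every }t>0, \tag{3}$$

and (2) follows on taking $t$ slightly smaller than $\log n$.

The closest earlier idea, besides [14], is that of Ornstein and Weiss [15]; see also [16, Sec. II.2]. They analyze parsings into distinct words by observing that an ergodic source has few typical words of each length. Their result is an almost sure limit, whereas (3) holds for every sequence and every $n$. Treating all initial states of a phrase at once is also an old device, used for example in [9]. Our contribution is the count (3) and the resulting proof of (2).

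Section II defines FS gambling and proves (3). Section III derives (2) and its consequences for infinite sequences. Section IV concludes.

## II. FINITE STATE GAMBLING: A BOUND ON THE NUMBER OF PHRASES

### A. Finite State Machines and Their Complexity Measure

We use the model of [2]. A machine has $K$ states and an initial state $s_0$, and by convention $x_0=0$. At time $i$ it places a fraction $b_{i+1}$ of its capital on "0" and the rest on "1," where

$$b_{i+1}=f(s_i,x_i),\qquad s_{i+1}=g(s_i,x_i). \tag{4}$$

Its future behavior thus depends on the past only through the *configuration* $z_i=(s_i,x_i)$, which takes at most $2K$ values.

Let $P(w|z)$ be the product of the fractions that the machine places on the successive symbols of a word $w$ when it starts from $z$. Since $P(w0|z)+P(w1|z)=P(w|z)$,

$$\sum_{|w|=\ell}P(w|z)=1\qquad\text{for every $z$ and every length }\ell. \tag{5}$$

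The loss on $w$ is $-\log P(w|z)$. When a sequence is cut into words, its loss is the sum of their nonnegative losses, each computed from the configuration in which that word is entered.

Let $n(z,a)$ count the times $0\le i<n$ at which $z_i=z$ and $x_{i+1}=a$, and put $n(z)=n(z,0)+n(z,1)$. With $h$ the binary entropy function, the $K$-state complexity is defined as

$$H^{\mathrm{FS},K}(x_1^n)=\min_{g,s_0}\sum_{z:\,n(z)>0}\frac{n(z)}{n}\,h\!\left(\frac{n(z,0)}{n(z)}\right). \tag{6}$$

We need two immediate facts. First, $H^{\mathrm{FS},K}\le1$, because $h\le 1$. Second, some $K$-state machine has loss exactly $nH^{\mathrm{FS},K}(x_1^n)$: take the minimizing $g,s_0$ and substitute $f(z)=n(z,0)/n(z)$. No machine has a smaller loss [2, Theorem 2], which explains the definition but is not used below.

### B. Counting the Phrases

**Theorem 1:** Let $x_1^n=w_1\cdots w_c\,v$, where the phrases $w_1,\dots,w_c$ are distinct nonempty binary words and $v$ is an arbitrary, possibly empty, remainder. Suppose that a $K$-state machine, started in any configuration, has loss $\Lambda$ on $x_1^n$. Then (3) holds.

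*Proof:* Call a phrase *cheap* if the loss on it is at most $t$. At most $\Lambda/t$ phrases are not cheap.

A cheap phrase $w$ has $P(w|z)\ge2^{-t}$ for some $z$. By (5), each $z$ allows at most $2^t$ such words of a given length. As the phrases are distinct, at most $m=2K2^t$ cheap phrases have any one length. The $i$th shortest of them therefore has length at least $i/m$. If there are $d$ cheap phrases, then $n\ge(1+\cdots+d)/m\ge d^2/(2m)$, that is,

$$d\le\sqrt{2mn}=2\sqrt{Kn2^t}. \tag{7}$$

Adding the two counts gives (3). $\square$

The square root cannot be avoided. The all-zero sequence splits into about $\sqrt{2n}$ distinct phrases, and a one-state machine has no loss on it.

## III. GAMBLING BY THE LEMPEL–ZIV PARSING

### A. The Scheme and Its Capital

The scheme of [2] maintains a binary tree, initially a root with two leaves. The weight of a node is the number of leaves in its subtree. A pointer starts at the root. At each step the gambler divides his capital between "0" and "1" in proportion to the weights of the two children of the current node, and the pointer then follows the outcome. When it reaches a leaf, the word spelled by its path is a completed phrase. That leaf receives two children, and the pointer returns to the root.

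The completed phrases are distinct, because a node that has been split is never a leaf again. From now on, $c$ is the number of completed phrases in $x_1^n$, and

$$L=\log(n+1).$$

The next statement is a weak form of [2, Theorem 3] that allows for an unfinished last phrase.

**Theorem 2:** For every binary sequence $x_1^n$,

$$S_n^{\mathrm{LZ}}\ge S_0\,2^{n-(c+1)L}. \tag{8}$$

*Proof:* While the $j$th phrase is read, the root has weight $j+1\le n+1$. The product of the fractions along this phrase, finished or not, telescopes to the weight of the last node divided by that of the root. It is therefore at least $1/(j+1)\ge2^{-L}$. There are at most $c+1$ phrases, and (1) gives (8). $\square$

### B. Comparison with a Finite State Machine

Put $\lambda=\log(KL^4)\ge0$ and define

$$\delta(K,n)=\frac{\lambda}{L-\lambda}+\frac3L+\frac Ln\qquad\text{if }\lambda<L. \tag{9}$$

If $\lambda\ge L$, which for each $K$ happens for only finitely many $n$, put $\delta(K,n)=2L$. Thus $\delta(K,n)$ does not depend on the sequence, and for fixed $K$ it is $O(\log\log n/\log n)$.

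**Theorem 3:** For all $K,n\ge1$ and every binary sequence $x_1^n$,

$$\frac{(c+1)L}{n}\le H^{\mathrm{FS},K}(x_1^n)+\delta(K,n). \tag{10}$$

Consequently, both inequalities in (2) hold with $\delta=\delta(K,n)$.

*Proof:* Write $H=H^{\mathrm{FS},K}(x_1^n)$. If $\lambda\ge L$, then (10) follows from $c+1\le2n$. Otherwise, apply Theorem 1 to a machine with loss $nH$, taking $t=L-\lambda$. Since $K2^t=(n+1)/L^4\le2n/L^4$, we get

$$c\le\frac{nH}{L-\lambda}+\frac{3n}{L^2}. \tag{11}$$

Add 1 and multiply by $L/n$. Because $H\le1$, we have $HL/(L-\lambda)\le H+\lambda/(L-\lambda)$, and (10) results.

The first inequality in (2) follows from $c\log c\le(c+1)L$, and the second from (8). $\square$

This completes the proof of Feder's theorem. Since also $(c+1)\log(c+1)\le(c+1)L$, it does not matter whether an unfinished phrase is counted. We add two remarks, neither of which is needed for the theorem.

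First, (9) has the coefficient 4 in front of $\log\log n/\log n$, while the standard argument gives 1. The same count gives the smaller coefficient if it is used at every threshold. Let $t_1\le\cdots\le t_c$ be the losses on the phrases of the machine used above. The bound (7) is valid for all $t\ge0$, and at $t=t_j$ it gives $t_j\ge\log(j^2/(4Kn))$. Summing, and using $c!\ge(c/e)^c$, we obtain

$$nH\ge c\log c-c\log\frac{4e^2Kn}{c}. \tag{12}$$

The subtracted term increases with $c$ for $c\le n$, and (10) gives $c\le(1+o(1))n/\log n$. For fixed $K$, that term is therefore at most $(1+o(1))n\log\log n/\log n$. The improvement passes to the capital, since the proof of Theorem 2 bounds the LZ loss by $\log (c+2)!\le c\log c+2\log(n+2)$.

Second, for an alphabet of $A$ letters, with wagers paid $A$-for-1, there are $AK$ configurations, the root has weight $1+j(A-1)\le An$ during the $j$th phrase, and $H\le\log A$. With these substitutions the same steps give an error $O(\log\log n/\log n)$ for fixed $A$ and $K$.

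### C. Infinite Sequences and the Blocked Scheme

For an infinite binary sequence $\mathbf x$, set, as in [2],

$$H^{\mathrm{FS},K}(\mathbf x)=\limsup_{n\to\infty}H^{\mathrm{FS},K}(x_1^n),\qquad r_{\mathrm{FS}}(\mathbf x)=1-\lim_{K\to\infty}H^{\mathrm{FS},K}(\mathbf x). \tag{13}$$

The limit in $K$ exists because additional states cannot increase (6). The growth rate of a scheme is $\liminf_{N\to\infty} N^{-1}\log(S_N/S_0)$. Letting first $n$ and then $K$ tend to infinity in Theorem 3 shows that the LZ scheme has growth rate

$$r_{\mathrm{LZ}}(\mathbf x)\ge r_{\mathrm{FS}}(\mathbf x). \tag{14}$$

The LZ tree grows without bound. To obtain a scheme with finitely many states, one resets the tree and the pointer after every $n$ symbols. Let $r_{\mathrm{LZ}}(\mathbf x,n)$ be the growth rate of this blocked scheme. The next result recovers [2, Theorem 5].

**Theorem 4:** For every infinite binary sequence $\mathbf x$ and all $K,n\ge1$,

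$$r_{\mathrm{LZ}}(\mathbf x,n)\ge1-H^{\mathrm{FS},K}(\mathbf x)-\delta(K,n). \tag{15}$$

In particular, for every $\epsilon>0$ there is a $K$, depending on $\mathbf x$ and $\epsilon$, such that $r_{\mathrm{LZ}}(\mathbf x,n)\ge r_{\mathrm{FS}}(\mathbf x)-\epsilon-\delta(K,n)$ for all $n$.

*Proof:* Let $N=kn$, let $H=H^{\mathrm{FS},K}(x_1^N)$, and let $\bar c$ be the average number of completed phrases in the first $k$ blocks. Run a machine with loss $NH$ over $x_1^N$. Theorem 1 allows any starting configuration, so it applies to each block, and the average loss per block is $nH$. Averaging (3) over the blocks and repeating the proof of Theorem 3 gives $(\bar c+1)L/n\le H+\delta(K,n)$. Applying Theorem 2 to each block, we find that the capital of the blocked scheme satisfies

$$S_N\ge S_0\,2^{N-k(\bar c+1)L}\ge S_0\,2^{N[1-H^{\mathrm{FS},K}(x_1^N)-\delta(K,n)]}. \tag{16}$$

A bet at most doubles the capital, so the capital at any time within the $k$th block is at least $2^{-n}S_N$. Letting $k\to\infty$ proves (15). The last assertion follows from (13). $\square$

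## IV. SUMMARY AND CONCLUSION

The LZ gambler loses at most $\log(n+1)$ bits on each phrase. A machine with a fixed number of states must lose nearly as much on all but $O(n/\log^2n)$ of the phrases, because it can favor only a few words of each length and no completed phrase is repeated. These two observations prove Feder's theorem for binary sequences at even odds, with its uniform error term $O(\log\log n/\log n)$. They also yield the comparison of growth rates for the blocked scheme.
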